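\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wl}{\textsc{wl}}
\newcommand{\sm}{\mathrm{small}}
\newcommand{\eps}{\varepsilon}

\title{The Strength of Weak Discriminability:\\ Boosting Classifiers into a Polynomial-Time Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting turns weak discriminators into an accurate density, but Cranko and Nock left open how to sample from that density in high dimension. We give a boosting algorithm whose output is a polynomial-time sampler. It uses a weak discriminator on clean data and a weak learner on noised data. The latter only has to solve nearly noiseless problems: it must tell data apart from distributions that are polynomially more diffuse. Any weak PAC learner for a class that approximates the noised likelihood ratios within a \emph{polynomial factor} qualifies. On the Boolean cube the condition is also necessary, which gives a generative counterpart of Schapire's theorem: a family of distributions is efficiently learnable by autoregressive models if and only if it is weakly discriminable. As a consequence, an exponential family on $\{0,1\}^d$ can be learned and sampled in polynomial time whenever its prefix log-marginals are within $O(\log d)$ of the span of known features.
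\end{abstract}

\section{Introduction}

\citet{CN}, building on \citet{GE}, estimate a distribution $P$ by combining classifiers $c_t$ into a density
\begin{equation}\label{eq:boosted}
 dQ_f\propto e^{f}\,dQ_0,\qquad f=\sum_t\alpha_tc_t .
\end{equation}
They show that the divergence from $P$ falls as long as each classifier tells $P$ from the current model slightly better than chance. Both training and using this model require samples from it. Rejection from $Q_0$ costs time exponential in the divergence of $P$ from $Q_0$, which is typically linear in the dimension. They name efficient sampling in high dimension as their open problem.

Some further hypothesis is unavoidable. For signed messages, discrimination is easy and generation is forgery. Autoregressive and diffusion models supply such a hypothesis by learning a predictor at each of $L$ noise levels. Their errors add up over the levels, so each predictor must be very accurate. That is a strong learning assumption. The question in the spirit of boosting is how poor the intermediate learning may be.

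We show that it may be very poor. At the intermediate levels it is enough to have a weak learner for the following task. The positive examples are data whose conditional likelihood is at least $\theta$. The negative examples come from a distribution whose conditional density is at most $\theta/N$. The two classes overlap in mass at most $1/N$, and the learner needs only an inverse polynomial edge. Together with a weak discriminator on clean data, this gives a sampler with total variation error $\eps$ in time $N$ times a polynomial. The learner is never asked to resolve likelihoods more finely than a factor $N$, and yet these errors do not compound over the levels.

The sampler is a branching process steered by classifiers, trained from clean data towards noise. Two things could go wrong in such an induction. The error factors could multiply. Or the failures of one level could become label noise for the next, which a PAC learner cannot tolerate. We avoid both by planting each data path in the branching process. This gives a \emph{certificate} for its label, and the chance that a certificate is wrong can be made far smaller than the chance that the process itself fails.

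The paper proceeds as follows: in \S\ref{sec:prelim} we fix the noising process and the model of a weak learner; in \S\ref{sec:main} we analyse the sampler, state the boosting theorem (Theorem~\ref{thm:main}) and the equivalence (Theorem~\ref{thm:equiv}), and give the algorithm; in \S\ref{sec:apps} we apply them to PAC learnable classes and exponential families; and \S\ref{sec:conclusion} concludes. The supplementary material compares our results and techniques with earlier ones (\S\ref{sec:epilogue}) and contains all proofs (\S\ref{sec:proofs}).

\subsection{Related work}

\citet{Sch} proved that weak and strong learning of classifiers are equivalent. For distributions, AdaGAN \citep{Tol} produces a sampler, but its base learner is itself a generator. \citet{AGK} and \citet{CV} convert a distinguisher into an improvement of next-token likelihood. \citet{DDS} learn to sample uniformly from the satisfying assignments of a concept, given a statistical query learner and algorithms for counting and sampling. \citet{KLZ} give further reductions from this problem to PAC and statistical query learning. Hardness of generation goes back to \citet{KMRRSS}; see \citet{RV} for Ising models.

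The closest line of work starts with \citet{SJ}, who showed that polynomial-factor approximations of the marginals suffice for sampling. \citet{Roh} and \citet{Gol} extend this to average-case errors and to particle filters, and \citet{GMR} study its query complexity. In all of these the approximations are \emph{given}. Methods for learning them are used in practice \citep{Zhao}. To our knowledge, no earlier algorithm learns them in polynomial time from a weak learner, or under polynomial-factor misspecification.

\section{Preliminaries}\label{sec:prelim}

All spaces are standard Borel. We write $\nu\le\mu$ for setwise domination of measures, and $\mu(c)=\int c\,d\mu$. Arithmetic, $\exp$, $\log$ and drawing a uniform variable have unit cost. Running times are in expectation.

\paragraph{The noising process.}
Let $R$ be the law of a Markov chain $x_0\to x_1\to\dots\to x_L$ on spaces $\X_0,\dots,\X_L$, where $\X_0$ is a single point and $x_L\sim Q_0$. Its kernels are $K_1,\dots,K_L$. We can simulate the chain forwards, and also backwards, which we call \emph{noising}. The target $P$ has density $p=dP/dQ_0$. A \emph{data path} is obtained by drawing $x_L\sim P$ and noising it, so its law is $p(x_L)\,dR$. Put
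\[
 p_i(x_i)=\E_R[p(x_L)\mid x_i],\qquad r_{ji}(x_j,x_i)=\frac{p_i(x_i)}{p_j(x_j)}\quad(j\le i).
\]
Let $P_j$ and $P_{ji}$ be the laws of $x_j$ and $(x_j,x_i)$ on a data path. Let $G_{ji}$ be the law of $(x_j,x_i)$ when $x_j\sim P_j$ is continued by the reference chain. Then $dP_{ji}=r_{ji}\,dG_{ji}$.

Fix an integer $b\ge2$. A data path has \emph{short steps} if $r_{i-1,i}\le b$ for every $i$. The size parameter $n$ is an upper bound on $L+1$, on $b$, and on the time to simulate one step of the chain.

\begin{example}[Autoregression]\label{ex:cube}
Let $Q_0$ be uniform on $\{0,1\}^d$ and let $x_i$ be the prefix of length $i$. Then $r_{ji}$ is $2^{i-j}$ times the conditional probability under $P$ of bits $j+1,\dots,i$ given $x_j$. For every $P$, all paths have short steps with $b=2$. More generally, $Q_0$ may be any language model, and $b$ then bounds the ratio of next-token probabilities.
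\end{example}

\begin{example}[Diffusion]\label{ex:ou}
Let $Q_0=\mathcal N(0,I_d)$ and let noising be the Ornstein--Uhlenbeck process on a grid of times. Let $P$ be any distribution on a ball of radius $\rho$, noised for time $s>0$. For each $\xi>0$ there is a grid with $n=\poly(d,\rho,1/s,1/\xi)$ on which steps are short with probability at least $1-\xi$ (\S\ref{sec:proof-ou}).
\end{example}

\paragraph{Weak learners.}
A weak learner $\wl$ has an accuracy parameter $\delta\in(0,1/2]$, and may start by preprocessing a sample from $P$. In each call it receives independent samples from two distributions $\mu,\nu$ and returns a classifier $c$ with values in $[-1,1]$. The \emph{edge} of $c$ is $\mu(c)-\nu(c)$. For some constant $a\ge1$, the number
\[
 \tau=\tau(\delta)=(n/\delta)^a
\]
bounds the time of preprocessing, of each call, and of evaluating $c$. We say that $\wl$ \emph{separates} $(\mu,\nu)$ if a call returns edge at least $1/\tau$ with probability at least $1/2$. Exponents of polynomials below depend only on $a$.

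\section{Boosted sampling}\label{sec:main}

\subsection{General results on branching samplers}\label{sec:general}

Fix a root level $j<L$ and functions $W_{ji}:\X_j\times\X_i\to[1,\infty)$ for $i>j$, called \emph{potentials}. Give each path $z=(x_j,\dots,x_i)$ a weight by
\begin{equation}\label{eq:omega}
 \omega(x_j)=1,\qquad \omega(z)=\min\{b\,\omega(z^-),\ W_{ji}(x_j,x_i)\},
\end{equation}
where $z^-$ is $z$ without its last point. A full path $(x_j,\dots,x_L)$ is \emph{covered} if $\omega(x_j,\dots,x_i)\ge r_{ji}(x_j,x_i)$ for every $i$.

A \emph{tree} starts from one particle $x_j$. A particle $z$ at level $i-1<L$ makes $\mathrm{Poisson}(b)$ independent proposals $x_i\sim K_i(x_{i-1},\cdot)$. It keeps each one as a child with probability $\omega(z,x_i)/(b\,\omega(z))$. The particles at level $L$ are the \emph{leaves}, and $y_z$ is the endpoint of a leaf $z$. A \emph{forest} $\F$ consists of a root $x_j\sim P_j$ and $M$ independent trees grown from it. It is \emph{small} if it has at most $C$ particles. We always abort a forest as soon as it exceeds this size.

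For a function $f$ on $\X_L$, define distributions on the leaves by
\[
 \pi^f(z)\propto \frac{e^{f(y_z)}}{\omega(z)},\qquad
 \pi(z)=\frac{u(z)}{U},\qquad\text{where}\quad
 u(z)=\frac{r_{jL}(x_j,y_z)}{\omega(z)},\quad U=\sum_z u(z).
\]
Thus $\pi^f$ can be computed, and $\pi=\pi^{\log p}$ is its ideal version. The \emph{sampler} grows a forest from its input $x_j$ and returns $y_z$ for $z\sim\pi^f$. If the forest is not small or has no leaf, it returns an arbitrary continuation of $x_j$.

For training we use a \emph{planted forest} $\F^*$. Draw a data path $z^*=(x_j,\dots,x_L)$ and choose one of the $M$ trees uniformly. Insert $z^*$ into that tree as a line of descent. Each of its non-leaf particles also has ordinary offspring, independently, and the other trees are ordinary. Put
\[
 D(f)=\E\big[\one_{\F^*\ \sm}\ \kl(\pi,\pi^f)\big].
\]

\begin{proposition}\label{prop:plant}
The law of $\F^*$ has density $U/M$ with respect to that of $\F$. Given $\F^*$, the planted leaf $z^*$ has law $\pi$. Moreover, $D(f)\le\kl(P,Q_f)$ for every $f$.
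\end{proposition}

This holds however bad the potentials are. We use it to define the \emph{test at level $j$} of a data path. Plant the path in a forest. The test \emph{passes} if the forest is small and $\pi^f$ gives mass at most $1/2$ to the tree containing $z^*$. It then reports
\[
 \hat r_j=M\,\omega(z^*)\,\pi^f(z^*)
\]
as an estimate of $r_{jL}(x_j,x_L)$. At level $L$ the test always passes and reports $\hat r_L=1$.

\begin{proposition}\label{prop:test}
Let $0<\eta<1$ and $\Lambda=6/\eta$, and suppose that $D(f)\le\eta^2/50$. Let $s=\Pr[\F\text{ is not small}]$.
\begin{enumerate}
\item[(a)] $\Pr\big[\text{the test passes and }r_{jL}/\hat r_j\notin[1/\Lambda,\Lambda]\big]\le3\eta$.
\item[(b)] $\Pr[z^*\text{ is covered and the test fails}]\le\sqrt{ns}+2\sqrt{n/M}+\eta$.
\item[(c)] If $x_j\sim P_j$ and $y$ is the output of the sampler, then the law of $(x_j,y)$ is within total variation $2\Pr[z^*\text{ is not covered}]+\sqrt{ns}+\sqrt{n/M}+\eta$ of $P_{jL}$.
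\end{enumerate}
\end{proposition}

The bound in (a) does not involve the quality of the potentials. Bad potentials make the test fail, but they do not make it lie.

\subsection{Sampling under weak learning assumptions}

Each assumption below is required for every $\delta$, and has to hold with probability at least $1-\delta$ over the preprocessing. The first concerns clean data.

\begin{assumption}[Weak discrimination]\label{as:clean}
There is a function $g:\X_L\to[-\tau,\tau]$ with $\kl(P,Q_g)\le\delta$ such that $\wl$ separates $(P,Q)$ for every distribution $Q$ with $P(g)-Q(g)\ge\delta$.
\end{assumption}

The function $g$ is unknown to the booster. The learner needs an edge only when the fake samples look worse to $g$ than real ones do. This is the role of the weak learning assumption of \citet{CN}. On the cube, any learner with an inverse polynomial edge whenever $\tv(P,Q)$ is inverse polynomial satisfies it, with $g=\log(p+\delta)$. The second assumption concerns noised data.

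\begin{assumption}[Weak learning across a gap $N=N(\delta)\ge1$]\label{as:gap}
Given $j<i$ and $\theta>0$, $\wl$ separates every pair of distributions $(\mu,\nu)$ on $\X_j\times\X_i$ with
\[
 \mu\le P_{ji}/\delta,\qquad \mu(r_{ji}\ge\theta)=1,\qquad \nu\le(\theta/N)\,G_{ji}.
\]
\end{assumption}

Here $\mu$ is a reweighting of the data, as is usual in boosting. Markov's inequality gives $G_{ji}(r_{ji}\ge\theta)\le1/\theta$, so $\nu(r_{ji}\ge\theta)\le1/N$. The task is therefore almost noiseless, and the assumption becomes weaker as $N$ grows.

\begin{theorem}[Boosting a sampler]\label{thm:main}
Let $0<\eps<1/2$. Suppose that Assumptions~\ref{as:clean} and~\ref{as:gap} hold, and that data paths have short steps with probability at least $1-\eps/4$. Then Algorithm~\ref{alg} runs in time $N(\beta)\,\poly(n,1/\eps)$, for some $\beta=(\eps/n)^{O(1)}$. With probability at least $1-\eps$ it returns a sampler whose output law $Q$ satisfies
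\[
 \tv(P,Q)\le\eps .
\]
It also returns a denoiser for each level $j$, which maps $x_j\sim P_j$ to a point $y$ such that $(x_j,y)$ is within total variation $\eps$ of $P_{jL}$. The sampler and the denoisers run in time $N(\beta)\,\poly(n,1/\eps)$ and use no data.
\end{theorem}

The density ratio $p$ may be exponentially large, and no smoothness or mixing property is assumed.

For the converse, consider Example~\ref{ex:cube} with $n=d+1$ and a family $\mathcal P$ of distributions on the cubes $\{0,1\}^d$. Call $\mathcal P$ \emph{weakly discriminable} if a single weak learner satisfies both assumptions for every $P\in\mathcal P$, with $N=\poly(d,1/\delta)$. Call $\mathcal P$ \emph{autoregressively learnable} if an algorithm, given samples from any $P\in\mathcal P$ and time $\poly(d,1/\eps)$, returns with probability $1-\eps$ a polynomial-time rule for the next-bit probabilities of a distribution $Q$ with $\tv(P,Q)\le\eps$.

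\begin{theorem}[Weak equals strong]\label{thm:equiv}
A family is autoregressively learnable if and only if it is weakly discriminable. In that case one can also achieve $\kl(P,Q)\le\eps$, and there is a weak learner with $N=4$.
\end{theorem}

\subsection{The algorithm}\label{sec:alg}

Two boosting procedures are needed. The first fits a function $f$ of the form \eqref{eq:boosted} on clean data. Its negative examples come from planted forests, so it never samples from $Q_f$.

\begin{lemma}\label{lem:clean}
Suppose that the property in Assumption~\ref{as:clean} holds at $\delta=\zeta$, and let $\eps_1>0$. For any potentials, we can find with probability $1-\eps_1$ a nonnegative combination $f$ of weak classifiers with $D(f)\le4\zeta$. The numbers of classifiers and of planted forests used are $\poly(n,1/\zeta,1/\eps_1)$.
\end{lemma}

The second fits a potential that is large on the data and small on the particles.

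\begin{lemma}\label{lem:pot}
For $0<\eps_1<1/2$ there are $\beta=(\eps_1/n)^{O(1)}\le\eps_1$ and $m=\poly(n,1/\eps_1)$ such that the following holds for all $j<i$ and $\Gamma\ge1$. Suppose that the property in Assumption~\ref{as:gap} holds at $\delta=\beta$, and that we can draw
\begin{itemize}
\item labelled points $(w,h)$ with $w\sim P_{ji}$ and $0\le h\le\min\{b^L,\Gamma r_{ji}(w)\}$;
\item a random finitely supported measure $S$ on $\X_j\times\X_i$ with $\E S\le G_{ji}$.
\end{itemize}
Then, from at most $m$ draws of each, we can find with probability $1-\eps_1$ a function $W\ge1$, evaluable in time $\poly(n,1/\eps_1)$, with
\[
 \Pr[W(w)<h]\le\eps_1,\qquad \Pr[S(W)>C_1]\le\eps_1,\qquad C_1=3n^2N(\beta)\Gamma/\beta .
\]
\end{lemma}

The labels may be off by the factor $\Gamma$, and $m$ does not depend on $\Gamma$. Making the tests more reliable increases $\Gamma$, so this independence is what keeps the construction from being circular.

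We obtain labels from the identity $r_{ji}=r_{j,j+1}\,r_{j+1,L}/r_{iL}$. Given a data path, run the tests at levels $j+1$ and $i$, and put
\begin{equation}\label{eq:label}
 h_{ji}=\min\big\{b^L,\ b\Lambda^2\,\hat r_{j+1}/\hat r_i\big\}\ \text{ if both pass},\qquad h_{ji}=0\ \text{ otherwise}.
\end{equation}
To draw the measure $S_{ji}$, grow one tree from $x_j\sim P_j$ up to level $i-1$. If some level has more than $C_0$ particles, abort and put $S_{ji}=0$. Otherwise make the proposals for level $i$. For each proposal $x_i$ of a particle $z$, put mass $1/(b\,\omega(z))$ at $(x_j,x_i)$. The values of all parameters are given in \S\ref{sec:proof-main}.

\begin{algorithm}[ht]
\caption{Boosted sampling}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} samples from $P$, the reference chain, $\wl$, $\eps$
\FOR{$j=L-1$ {\bfseries down to} $0$}
 \FOR{$i=j+1$ {\bfseries to} $L$}
  \STATE learn $W_{ji}$ by Lemma~\ref{lem:pot} from the labels $h_{ji}$ and the measures $S_{ji}$
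 \ENDFOR
 \STATE learn $f_j$ by Lemma~\ref{lem:clean}; this defines the test and the sampler at level $j$
\ENDFOR
\STATE {\bfseries Return:} the sampler at level $0$, and those at the other levels as denoisers
\end{algorithmic}
\end{algorithm}

\section{Applications}\label{sec:apps}

\subsection{PAC learnable classes}

A class $\mathcal C$ of sets is \emph{weakly PAC learnable} if a polynomial-time algorithm, given examples from any distribution labelled by any member of $\mathcal C$, returns with probability $2/3$ a hypothesis with error at most $1/2-\gamma$, where $\gamma\ge1/\poly(n)$.

\begin{corollary}\label{cor:pac}
Let $\mathcal C$ be weakly PAC learnable. Suppose that for all $j<i$ and $\theta>0$ some $A\in\mathcal C$ satisfies
\[
 \{r_{ji}\ge\theta\}\subseteq A\subseteq\{r_{ji}\ge\theta/N_0\}.
\]
Then Assumption~\ref{as:gap} holds with $N=N_0\,\poly(n)$. Under the other hypotheses of Theorem~\ref{thm:main}, a sampler is therefore learned in time $N_0\,\poly(n,1/\eps)$.
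\end{corollary}

No noise tolerance is required of the PAC learner, and we need not be able to count or sample the members of $\mathcal C$.

\subsection{Exponential families}

\begin{corollary}\label{cor:exp}
In Example~\ref{ex:cube}, let $\phi$ map prefixes to rational vectors in $[-1,1]^k$ and be computable in time $\poly(d,k)$. Suppose that $P(y)\propto\exp\langle\alpha,\phi(y)\rangle$ with $\|\alpha\|_1\le B$. Suppose also that for each $i<d$ there is an affine function $\ell_i$ with
\[
 |\log p_i(x)-\ell_i(\phi(x))|\le\Delta\qquad\text{for all }x\in\{0,1\}^i .
\]
Then, from samples alone and without knowing $\alpha$ or the $\ell_i$, we can learn a sampler within total variation $\eps$ of $P$ in time $e^{4\Delta}\,\poly(d,k,B,1/\eps)$.
\end{corollary}

For $\Delta=0$ this follows from logistic regression on the next bit. For constant $\Delta$, sampling bit by bit from approximate marginals can already fail, even if they are given \citep{Roh}. The corollary gives polynomial time up to $\Delta=O(\log d)$.

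\subsection{Sampling a boosted density that is already trained}

\begin{corollary}\label{cor:given}
There is $\zeta=(\eps/n)^{O(1)}$ such that Theorem~\ref{thm:main} remains true if Assumption~\ref{as:clean} is replaced by polynomial-time access to a function $f$ with $\kl(P,Q_f)\le\zeta$. The output law is then also within total variation $2\eps$ of $Q_f$.
\end{corollary}

This applies to the densities of \citet{CN} once they are sufficiently accurate. It also applies to a language model tilted by a known reward, when samples from the tilted model are available.

\subsection{The dependence on the gap}

The factor $N$ in Theorem~\ref{thm:main} cannot be improved beyond the polynomial. The example is the standard one of a random-oracle signature.

\begin{proposition}\label{prop:lower}
Let $k\le d/2$, and let $P$ be uniform on the graph of a random function $\{0,1\}^{d-k}\to\{0,1\}^k$. With a membership oracle for the graph, both assumptions hold with $N=2^{k+1}$. If training uses at most $q$ samples and queries in total, and the sampler uses at most $q$ queries, then $\E\,\tv(P,Q)\ge1-(2q+1)2^{-k}$.
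\end{proposition}

Taking $k=\lfloor d/2\rfloor$ shows that Assumption~\ref{as:clean} alone is not enough.

\section{Conclusion}\label{sec:conclusion}

Weak classifiers can be boosted into a polynomial-time sampler. Accuracy is needed only from the discriminator on clean data. At the other noise levels it suffices to detect polynomially large errors, and on the cube the two conditions together characterise autoregressive learnability.

The result has limits. It uses a learner on noised data, which the setting of \citet{CN} does not provide, although Proposition~\ref{prop:lower} shows that something must be added. Our converse concerns autoregressive models and not arbitrary samplers. Finally, the polynomials are large, and we make no claim about practical performance.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Epilogue}\label{sec:epilogue}

Earlier results can be compared with ours by what they assume at the intermediate levels.

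\emph{Accurate predictors.} If the learner detects inverse polynomial errors in each next-token distribution, then boosting each level separately gives a sampler. This is the familiar hybrid argument. Assumption~\ref{as:gap} promises nothing about errors below the factor $N$.

\emph{Given approximations.} \citet{SJ} assume an oracle for the marginals up to a polynomial factor. \citet{Gol} analyse a particle filter given normalised approximations $\hat P_i$, with an additive error $\sum_iP_i(dP_i/d\hat P_i\ge N)$. Proposition~\ref{prop:test}(c) is a bound of this kind, and we do not regard it as new. Our contribution is to construct the potentials from a weak learner.

\emph{Linear value functions.} \citet{Amo} use an interactive expert and resets for reinforcement learning with a linear value function. Corollary~\ref{cor:exp} concerns sampling, uses only independent data, and tolerates an error $O(\log d)$ in the linear model.

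Several of our tools are known. Branching towards promising states is due to \citet{AV}. Planting a path is the spine construction of \citet{LPP} and the conditional particle filter of \citet{ADH}; \citet{CMN} give a version with Poisson offspring. Bounding a normalising constant from both sides with one exact sample is the idea of \citet{GGA}, and \citet{Zhao} use it to evaluate learned potentials. The loss in Lemma~\ref{lem:clean} is a ranking form of noise contrastive estimation \citep{MC}, which we minimise by Frank--Wolfe steps. Lemma~\ref{lem:sep} combines RankBoost \citep{FISS} with smooth weights \citep{Ser}. Alternating learning with self-reduction goes back to \citet{IW}, and samplers that test themselves to \citet{RS}. The new step is the backward induction in which certified labels let a noise-free learner rebuild the potentials at each level, with only an additive loss.

\section{Proofs of formal results}\label{sec:proofs}

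We amplify every call to $\wl$. Repeat it, estimate each edge within $1/(4\tau)$ on fresh samples, and return a classifier whose estimate is at least $3/(4\tau)$. If there is none, return $0$. The result has nonnegative edge, and has edge at least $1/(2\tau)$ whenever $\wl$ separates the pair. This fails with any prescribed probability $\kappa$, at a cost of $\poly(\tau)\log(2/\kappa)$ samples.

\subsection{Proof of Proposition~\ref{prop:plant}}

The children of a particle $z$ at level $i-1$ form a Poisson process with intensity
\[
 \frac{\omega(z,x_i)}{\omega(z)}\,K_i(x_{i-1},dx_i),
\]
and they carry independent subtrees. The Mecke equation \citep[Theorem~4.1]{LP} states that a Poisson process $\Pi$ with intensity $\lambda$ satisfies $\E\sum_{v\in\Pi}\psi(\Pi,v)=\int\E\,\psi(\Pi+\delta_v,v)\,\lambda(dv)$ for $\psi\ge0$. Apply it once at each level. The intensities telescope, so for a tree $T$ with root $x_j$,
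\begin{equation}\label{eq:mecke}
 \E\sum_{z\text{ at level }i}\psi(T,z)=\int\omega(z)\,\E\,\psi(T^z,z)\,R(dz\mid x_j),
\end{equation}
where $T^z$ is a tree in which the path $z$ has been planted. Now $u(z)\,\omega(z)\,R(dz\mid x_j)$ is the law of a data path given $x_j$. Averaging over the root and the $M$ trees gives
\begin{equation}\label{eq:plant}
 \E\,\psi(\F^*,z^*)=\frac1M\,\E\sum_{z\text{ a leaf of }\F}u(z)\,\psi(\F,z).
\end{equation}
This proves the first two claims.

Apply them also with $Q_f$ in place of $P$. The planted leaf then has conditional law $\pi^f$. The pair $(\F^*,z^*)$ is generated from the endpoint $x_L$ by a randomised rule that does not depend on the target. Hence the divergence between its two laws is at most $\kl(P,Q_f)$. By the chain rule, that divergence is at least $\E\,\kl(\pi,\pi^f)\ge D(f)$. \qed

\subsection{Proof of Proposition~\ref{prop:test}}

In a planted forest write $V=\one_{\sm}\tv(\pi,\pi^f)$. By the inequalities of Pinsker and Jensen,
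\begin{equation}\label{eq:V}
 \E V\le\sqrt{D(f)/2}\le\eta/10 .
\end{equation}
In an ordinary forest, let $U_k$ be the sum of $u$ over the leaves of tree $k$. Let $Y_k$ be the same sum over its covered leaves. By \eqref{eq:mecke},
\[
 \E[U_k\mid x_j]=1,\qquad \E[Y_k\mid x_j]=\Pr[z^*\text{ is covered}\mid x_j].
\]
We also claim that
\begin{equation}\label{eq:second}
 \E[Y_k^2\mid x_j]\le\E[Y_kU_k\mid x_j]\le n .
\end{equation}
By \eqref{eq:mecke}, the middle term is the expectation of $\one\{z^*\text{ is covered}\}$ times the sum of $u$ over the planted tree. Condition on a covered $z^*$. The planted leaf contributes $u(z^*)\le1$. The ordinary descendants of its ancestor at level $i<L$ contribute $r_{ji}/\omega(x_j,\dots,x_i)\le1$ in expectation. There are at most $L+1\le n$ contributions, which proves \eqref{eq:second}.

\emph{(a)} From the definitions,
\[
 \frac{r_{jL}}{\hat r_j}=\frac{\pi(z^*)}{\pi^f(z^*)}\cdot\frac UM .
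\]
Let $U^-$ be the sum of $u$ over the $M-1$ trees that do not contain $z^*$. We exclude four events.
\begin{itemize}
\item $U/M<\eta$. By Proposition~\ref{prop:plant}, this has probability at most $\eta$.
\item $U^->M/\eta$. These trees are ordinary, so $\E U^-=M-1$ and the probability is at most $\eta$.
\item $V>1/6$. This has probability at most $6\E V$.
\item The forest is small and $\pi(z^*)/\pi^f(z^*)\notin[1/2,2]$. Where $\pi>2\pi^f$ we have $\pi\le2(\pi-\pi^f)$, and where $\pi<\pi^f/2$ we have $\pi\le\pi^f-\pi$. Since $z^*\sim\pi$, the probability is at most $3\E V$.
\end{itemize}
By \eqref{eq:V} these probabilities sum to at most $3\eta$. Suppose that none of the events occurs and the test passes. Then $\pi$ gives the planted tree mass at most $1/2+1/6=2/3$, so $U\le3U^-\le3M/\eta$. Hence $\eta/2\le r_{jL}/\hat r_j\le6/\eta$.

\emph{(b)} By \eqref{eq:plant}, symmetry between the trees, Cauchy--Schwarz and \eqref{eq:second},
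\begin{equation}\label{eq:large}
 \Pr[z^*\text{ is covered},\ \F^*\text{ is not small}]=\E[Y_1\one\{\F\text{ is not small}\}]\le\sqrt{ns}.
\end{equation}
At most two trees have $U_k>U/3$. So the probability that $z^*$ is covered and its tree has $\pi$-mass above $1/3$ is
\[
 \frac1M\,\E\sum_kY_k\one\{U_k>U/3\}\le\frac2M\,\E\max_kY_k\le\frac2M\Big(\sum_k\E Y_k^2\Big)^{1/2}\le2\sqrt{n/M}.
\]
The test passes if the forest is small, the planted tree has $\pi$-mass at most $1/3$, and $V\le1/6$. The last condition fails with probability at most $\eta$.

\emph{(c)} Let $e_0$ be the probability that $z^*$ is not covered. Given the root, the $Y_k$ are independent. By Proposition~\ref{prop:plant} and \eqref{eq:second}, the total variation distance between the laws of $\F$ and $\F^*$ is
\[
 \E(1-U/M)_+\le\E\Big(1-\frac1M\sum_kY_k\Big)_+\le e_0+\sqrt{n/M}.
\]
So we may analyse the sampler on $\F^*$ at this cost. On $\F^*$, choosing a leaf from $\pi$ gives exactly the law $P_{jL}$. The sampler's rule differs from that choice by at most $\Pr[\F^*\text{ is not small}]+\E V$. By \eqref{eq:large} and \eqref{eq:V}, this is at most $e_0+\sqrt{ns}+\eta$. \qed

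\subsection{Proof of Lemma~\ref{lem:clean}}

For bounded $f$, define a distribution $Q^f$ as follows. Draw a planted forest. If it is small, return $y_z$ with $z\sim\pi^f$. Otherwise return the planted endpoint. We can sample from $Q^f$ using one data point.

Since $z^*\sim\pi$, the quantity $D(f)$ differs from $\E[-\one_{\sm}\log\pi^f(z^*)]$ by a constant. It is therefore convex in $f$. For bounded $v$,
\[
 \frac{d}{dt}D(f+tv)\Big|_{t=0}=-\big(P(v)-Q^f(v)\big),\qquad \frac{d^2}{dt^2}D(f+tv)\le\|v\|_\infty^2 .
\]
Let $g$ and $\tau$ be as in Assumption~\ref{as:clean}. Proposition~\ref{prop:plant} gives $D(g)\le\zeta$, and hence $D(0)\le\zeta+2\tau$.

Put $B=4\tau^2$ and $\alpha=\zeta/(2B^2)$, and start from $f=0$. In each round, call $\wl$ on $(P,Q^f)$ to obtain $c$, and replace $f$ by
\[
 f'=(1-\alpha)f+\alpha Bc .
\]
Then $\|f\|_\infty\le B$ throughout. Write $e(v)=P(v)-Q^f(v)$. If $e(g)\ge\zeta$, then $e(Bc)\ge2\tau\ge e(g)$. Otherwise $e(Bc)\ge0>e(g)-\zeta$. In both cases, convexity gives
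\[
 e(Bc-f)\ge e(g-f)-\zeta\ge D(f)-D(g)-\zeta\ge D(f)-2\zeta .
\]
It follows that
\[
 D(f')\le D(f)-\alpha\big(D(f)-2\zeta\big)+2\alpha^2B^2=(1-\alpha)D(f)+3\alpha\zeta .
\]
After $\lceil\alpha^{-1}\log((2\tau+1)/\zeta)\rceil$ rounds we have $D(f)\le4\zeta$. We amplify the calls so that their total failure probability is at most $\eps_1$. \qed

\subsection{Proof of Lemma~\ref{lem:pot}}

A sampler for a measure of mass at most one is allowed to return nothing. We first boost the weak learner to a strong separator.

\begin{lemma}\label{lem:sep}
Let $0<\kappa<1/2$ and $\beta=\kappa^4/100$. Suppose that we can sample from measures $\mu,\nu$ of mass at most one, where $\mu\le P_{ji}$ is concentrated on $\{r_{ji}\ge\theta\}$ and $\nu\le(\beta\theta/N(\beta))\,G_{ji}$. Then, with $\poly(n,1/\kappa)$ draws and time, we can find with probability $1-\kappa$ a set $A$ with $\mu(A^c)+\nu(A)\le\kappa$.
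\end{lemma}

\begin{proof}
For a bounded function $v$, put
\[
 \Psi(v)=\iint\log\big(1+e^{v(w')-v(w)}\big)\,\mu(dw)\,\nu(dw').
\]
Weight the pair $(w,w')$ by $1/(1+e^{v(w)-v(w')})$, and let $\lambda_v$ be the total weight under $\mu\otimes\nu$. Let $\mu_v,\nu_v$ be the two marginals of the weighted measure after normalisation.

Start from $v=0$. In each round, estimate $\lambda_v$ within $\beta/2$, and stop if the estimate is at most $3\beta/2$. If we continue, then $\lambda_v\ge\beta$, so $\mu_v\le\mu/\beta$ and $\nu_v\le\nu/\beta$. Both can be sampled by rejection, and Assumption~\ref{as:gap} applies to them. We obtain $c$ with edge at least $1/(2\tau)$, and add $\alpha c$ to $v$, where $\alpha=\beta/(2\tau)$. The second derivative of $\log(1+e^t)$ is at most $1/4$, so
\[
 \Psi(v+\alpha c)\le\Psi(v)-\frac{\alpha\beta}{2\tau}+\frac{\alpha^2}2=\Psi(v)-\frac{\alpha^2}2 .
\]
Since $0\le\Psi$ and $\Psi(0)<1$, we stop within $2/\alpha^2$ rounds. We cap the numbers of rounds and rejection attempts by a fixed polynomial, and arrange that all these steps succeed with probability at least $1-\kappa/3$.

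On stopping, $\lambda_v\le2\beta$, and so $(\mu\otimes\nu)\{v(w')\ge v(w)\}\le4\beta$. Call the sampler for $\mu$ another $k=\lceil2/\kappa^2\rceil$ times. Let $v_0$ be the least value of $v$ observed, with $v_0=\infty$ if nothing is returned. Put $A=\{v\ge v_0\}$. By exchangeability, $\E\,\mu(A^c)\le1/(k+1)$. By a union bound, $\E\,\nu(A)\le4k\beta$. These bounds sum to less than $2\kappa^2/3$, and Markov's inequality finishes the proof.
\end{proof}

To prove Lemma~\ref{lem:pot}, put
\[
 H=\lceil L\log_2b\rceil\le n^2,\qquad \kappa=\Big(\frac{\eps_1}{10n^2}\Big)^2,\qquad J=H+\lceil\log_2(1/\kappa)\rceil,\qquad \beta=\frac{\kappa^4}{100}.
\]
Since $J\le n^2+2\kappa^{-1/2}$, we have $4HJ\kappa\le\eps_1$.

Fix $t\in\{1,\dots,H\}$. Let $\mu$ be the law of $w$ restricted to the event $2^{t-1}<h\le2^t$. Then $\mu\le P_{ji}$, and $\mu$ is concentrated on $\{r_{ji}\ge\theta\}$ with $\theta=2^{t-1}/\Gamma$. Put
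\[
 \sigma_t=\frac{N(\beta)}{\beta\theta}=\frac{2N(\beta)\Gamma}{\beta\,2^t}\ge2^{-H}.
\]
We construct decreasing sets $B_0,\dots,B_J$, starting from the whole space. Given $B_l$, define $\nu_l$ by the following sampler. Draw $S$. If $S(B_l)\le\sigma_t$, return nothing. Otherwise return a point from the normalised restriction of $S$ to $B_l$. Then $\nu_l\le\E S/\sigma_t\le G_{ji}/\sigma_t$. So Lemma~\ref{lem:sep} applies to $(\mu,\nu_l)$ and gives a set $A$. Put $B_{l+1}=B_l\cap A$.

Suppose that all these applications succeed. Then $\mu(B_J^c)\le J\kappa$. For a fresh $S$,
\[
 \E\Big[\one\{S(B_l)>\sigma_t\}\,\frac{S(B_{l+1})}{S(B_l)}\Big]=\nu_l(A)\le\kappa .
\]
Hence, except with probability $2\kappa$, either $S(B_l)\le\sigma_t$ or $S(B_{l+1})\le S(B_l)/2$. Also $S(B_0)\le1/\kappa$ except with probability $\kappa$. It follows that
\[
 S(B_J)\le\max\{\sigma_t,\,2^{-J}/\kappa\}=\sigma_t
\]
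except with probability $(2J+1)\kappa$.

Write $A_t$ for the set $B_J$ obtained for this $t$, and put $W=1+\sum_{t=1}^H2^t\one_{A_t}$. Since $h\le2^H$, we have $\Pr[W(w)<h]\le HJ\kappa$. Except with probability $\kappa+H(2J+1)\kappa\le\eps_1$,
\[
 S(W)\le1/\kappa+2HN(\beta)\Gamma/\beta\le C_1 .
\]
There are $HJ$ applications of Lemma~\ref{lem:sep}, so they all succeed with probability at least $1-\eps_1$. Their total number of draws has a bound $m$ that depends only on $n$ and $\eps_1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\paragraph{Parameters.} Choose first
\[
 \eps_0=\frac{\eps}{30n},\qquad M=\Big\lceil\frac n{\eps_0^2}\Big\rceil,\qquad \eps_1=\frac{\eps_0^4}{4n^3}.
\]
Let $\beta$ and $m$ be given by Lemma~\ref{lem:pot}. Then choose
\[
 \eta=\frac{\eps_1}{7m},\qquad \zeta=\frac{\eta^2}{200},\qquad \Lambda=\frac6\eta,\qquad \Gamma=\frac{b\Lambda^4}\eta .
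\]
Finally take $C_1$ from Lemma~\ref{lem:pot}, and put $C_0=C_1/\eps_1$ and $C=MnC_0$. We preprocess $\wl$ once with $\delta=\beta$ and once with $\delta=\zeta$.

We argue by downward induction on $j$, conditioning on the success of all earlier training steps. In particular, Lemma~\ref{lem:clean} gives $D(f_l)\le\eta^2/50$ for $j<l<L$, so Proposition~\ref{prop:test} applies at those levels. Take a fresh data path and run the test once at each level, with independent randomness. Call a test \emph{wrong} if it passes and its estimate is off by a factor greater than $\Lambda$. Each test is wrong with probability at most $3\eta$. Let $\mathcal A_l$ be the event that the path has short steps and passes the tests at all levels $l,\dots,L$. Then $\Pr[\mathcal A_L]\ge1-\eps/4$. We will show that
\begin{equation}\label{eq:induct}
 \Pr[\mathcal A_j]\ge\Pr[\mathcal A_{j+1}]-5\eps_0 .
\end{equation}

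\paragraph{Step 1: the labels are valid.} We have
\[
 \Pr[r_{j,j+1}<\eta]=\int_{\{r_{j,j+1}<\eta\}}r_{j,j+1}\,dG_{j,j+1}\le\eta .
\]
Suppose that $r_{j,j+1}\ge\eta$ and that neither test in \eqref{eq:label} is wrong. Then either $h_{ji}=0$ or
\[
 r_{ji}=r_{j,j+1}\frac{r_{j+1,L}}{r_{iL}}\ge\frac{\eta}{\Lambda^2}\,\frac{\hat r_{j+1}}{\hat r_i}\ge\frac{h_{ji}}\Gamma .
\]
So $h_{ji}\le\Gamma r_{ji}$ except with probability $7\eta$. Define an ideal label by resetting $h_{ji}$ to zero when this inequality fails. The ideal label satisfies the hypothesis of Lemma~\ref{lem:pot}. So does $S_{ji}$: by \eqref{eq:mecke} its mean would be exactly $G_{ji}$ without the abort, and the abort only removes mass.

The procedure in the lemma draws at most $m$ labels. It therefore behaves identically on real and ideal labels, except with probability $7\eta m=\eps_1$. With probability at least $1-2\eps_1$, we obtain $W_{ji}$ with
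\begin{equation}\label{eq:W}
 \Pr[W_{ji}<h_{ji}]\le\eps_1+7\eta,\qquad \Pr[S_{ji}(W_{ji})>C_1]\le\eps_1 .
\end{equation}

\paragraph{Step 2: the forest is small.} A proposal $x_i$ of a particle $z$ is kept with probability at most $W_{ji}(x_j,x_i)/(b\,\omega(z))$. Suppose that no level before $i$ has more than $C_0$ particles. Given the proposals, the expected number of particles at level $i$ is then at most $S_{ji}(W_{ji})$. By \eqref{eq:W} and Markov's inequality, level $i$ is the first to exceed $C_0$ with probability at most $2\eps_1$. A union bound over levels and trees gives
\[
 s=\Pr[\F\text{ is not small}]\le2ML\eps_1\le\eps_0^2/n .
\]

\paragraph{Step 3: paths in $\mathcal A_{j+1}$ are covered.} Suppose that $\mathcal A_{j+1}$ holds and that the tests at levels $j+1$ and $i$ are not wrong. Short steps give $r_{j,j+1}\le b$ and $r_{ji}\le b^L$, so $r_{ji}\le h_{ji}$. If moreover $W_{ji}\ge h_{ji}\ge r_{ji}$ for all $i>j$, then induction on $i$ in \eqref{eq:omega} gives
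\[
 \omega(x_j,\dots,x_i)\ge\min\{b\,r_{j,i-1},\,r_{ji}\}=r_{ji}.
\]
Thus the path is covered at root level $j$. By \eqref{eq:W} and Proposition~\ref{prop:test}(a),
\begin{equation}\label{eq:cover}
 \Pr[\mathcal A_{j+1}\text{ holds and the path is not covered}]\le L(\eps_1+13\eta)\le\eps_0 .
\end{equation}

\paragraph{Step 4: covered paths pass.} Lemma~\ref{lem:clean} now provides $f_j$. By Proposition~\ref{prop:test}(b) and Step~2, the path is covered and fails the test at level $j$ with probability at most $\eps_0+2\eps_0+\eta\le4\eps_0$. Together with \eqref{eq:cover}, this proves \eqref{eq:induct}.

\paragraph{Accuracy.} By \eqref{eq:induct} and \eqref{eq:cover}, at each root level a data path is uncovered with probability at most $\eps/4+5n\eps_0$. Proposition~\ref{prop:test}(c) bounds the error of the sampler at that level by
\[
 \eps/2+10n\eps_0+3\eps_0\le\eps .
\]
For $j=0$ the root is a single point, so this is the bound on $\tv(P,Q)$. There are at most $n^2/2$ potentials, $L$ functions $f_j$ and two preprocessing steps. Training therefore fails with probability at most $n^2\eps_1+n\eps_1+\beta+\zeta\le\eps$.

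\paragraph{Time.} The numbers of calls to $\wl$, labels, measures and forests are polynomial in $n/\eps$ and do not depend on $N$. Each potential and each $f_j$ is an explicit function of polynomially many weak classifiers, and it calls no test or sampler. So there is no recursion. A label, a measure or a forest involves $O(C)$ particles, each with $b$ proposals in expectation. Finally, $C=N(\beta)\,\poly(n,1/\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}

\paragraph{Weak implies strong.} Apply Theorem~\ref{thm:main} with accuracy $\eps'$. Truncate each denoiser at $1/\eps'$ times the bound on its expected running time, which adds $\eps'$ to its error. Draw $k$ random seeds and fix them. For a prefix $x$ of length $j$, let $Q(1\mid x)$ be the fraction of seeds for which the denoiser at level $j$ continues $x$ with the bit $1$. Taking the expectation over the seeds,
\[
 \E\,\tv(P,Q)\le\sum_{j<d}\E\,\E_{x\sim P_j}\big|Q(1\mid x)-P(1\mid x)\big|\le d\,(2\eps'+k^{-1/2}).
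\]
Choose $\eps'$ and $k$ so that this is at most $\eps^2/2$, and apply Markov's inequality.

\paragraph{From total variation to KL.} Suppose that $\tv(P,Q)\le\eps$. Mix each next-bit distribution of $Q$ with the uniform one, giving the latter weight $\eps/d$. Call the result $\tilde Q$, and put $q=d\tilde Q/dQ_0$ and $B=d\log(2d/\eps)$. Then $\tv(P,\tilde Q)\le2\eps$, $|\log q|\le B$ and $\log(P/\tilde Q)\le B$. For $t\ge1$ we have $\log t\le(1+\log t)(1-1/t)$. Summing over the points where $P>\tilde Q$ gives
\[
 \kl(P,\tilde Q)\le2\eps(1+B).
\]
Rescaling $\eps$ proves the claim about KL.

\paragraph{Strong implies weak.} In preprocessing, learn $\tilde Q$ with $\eps$ inverse polynomial and so small that $2\eps(1+B)\le\delta$ and $\eps\le\delta/32$. For Assumption~\ref{as:clean}, take $g=\log q$ and return $g/B$. Its edge is at least $\delta/B$ whenever the assumption requires one.

For Assumption~\ref{as:gap}, let $\tilde r$ be the ratio $r_{ji}$ computed for $\tilde Q$, and return $c=\one\{\tilde r\ge\theta/2\}$. Since $G_{ji}(\tilde r)=1$, Markov's inequality gives $\nu(c)\le2/N=1/2$ for $N=4$. The distribution $\tilde r\,G_{ji}$ is obtained by continuing $P_j$ according to $\tilde Q$. It is therefore within total variation $2\,\tv(P,\tilde Q)\le4\eps$ of $P_{ji}$. Hence
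\[
 \mu(c=0)\le P_{ji}(\tilde r<r_{ji}/2)/\delta\le8\eps/\delta\le1/4 ,
\]
and the edge is at least $1/4$. \qed

\subsection{Proofs for \S\ref{sec:apps}}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
Let $k$ be the sample size of the PAC learner, and put $N=N_0\max\{10k,1/\gamma\}$. For $\mu,\nu$ as in Assumption~\ref{as:gap}, we have $\mu(A)=1$ and
\[
 \nu(A)\le(\theta/N)\,G_{ji}(r_{ji}\ge\theta/N_0)\le N_0/N .
\]
Draw $k$ examples from $(\mu+\nu)/2$, labelling those from $\mu$ positive and those from $\nu$ negative. With probability at least $9/10$, all labels agree with $A$. So with probability at least $2/3-1/10>1/2$, the learner returns a $\pm1$-valued $c$ whose error against $A$ under $(\mu+\nu)/2$ is at most $1/2-\gamma$. Its edge is at least $4\gamma-2\nu(A)\ge2\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Take $n=\poly(d,k,B)$. Assumption~\ref{as:clean} holds with $g=\langle\alpha,\phi\rangle$. Indeed, if $P(g)-Q(g)\ge\delta$, then some signed feature has edge at least $\delta/B$, and estimating all the edges finds one with edge at least $\delta/(2B)$.

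Let $\ell_d$ be the affine function with $\log p=\ell_d\circ\phi$. The set
\[
 A=\{\ell_i(\phi(x_i))-\ell_j(\phi(x_j))\ge\log\theta-2\Delta\}
\]
contains $\{r_{ji}\ge\theta\}$ and is contained in $\{r_{ji}\ge\theta e^{-4\Delta}\}$. It is a halfspace in $2k$ features. Halfspaces are PAC learnable in polynomial time by linear programming \citep{BEHW}. Apply Corollary~\ref{cor:pac} with $N_0=e^{4\Delta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:given}]
Assumption~\ref{as:clean} was used only to obtain $D(f_j)\le4\zeta$. By Proposition~\ref{prop:plant}, we may instead take $f_j=f$ at every level. Pinsker's inequality gives $\tv(P,Q_f)\le\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For Assumption~\ref{as:clean}, let $g$ be $\log(2^k/\delta)$ times the indicator of the graph, and return that indicator. In Assumption~\ref{as:gap}, the condition on $\nu$ forces $\theta\ge N$, whereas $r_{ji}\le2^k<N$. So no pair has to be separated.

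Condition on the training transcript. It involves at most $q$ arguments of the random function, and the values at all other arguments are independent and uniform. Let $A$ be the part of the graph over those other arguments. Then $P(A)\ge1-q2^{-k}$. The sampler makes at most $q$ queries and produces one output, so it outputs a point of $A$ with probability at most $(q+1)2^{-k}$.
\end{proof}

\subsection{Short steps in Example~\ref{ex:ou}}\label{sec:proof-ou}

Let $X$ be the point before any noising, so that $|X|\le\rho$. Let $x_i$ be the process at time $t_i$, where $s=t_L<\dots<t_1$ have spacing $h\le1$. Given $X$, the density of $x_i$ with respect to $Q_0$ is $\exp\ell(t_i,x_i)$, where
\[
 \ell(t,x)=-\frac d2\log(1-e^{-2t})+\frac{|x|^2}2-\frac{|x-e^{-t}X|^2}{2(1-e^{-2t})}.
\]
Given $X$ and $x_{i-1}$, the density of $x_i$ with respect to $K_i$ is
\[
 r_i^X=\exp\big(\ell(t_i,x_i)-\ell(t_{i-1},x_{i-1})\big),
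\]
with the second term omitted when $i=1$. Therefore $\E[r_{i-1,i}/r_i^X]=1$. By Markov's inequality, with probability at least $1-\xi/2$ we have $r_{i-1,i}\le(2L/\xi)\,r_i^X$ for all $i$.

By Gaussian tail bounds, there is $B=O(\rho+\sqrt{d\log(2L/\xi)})$ such that, with probability at least $1-\xi/2$, all $|x_i|$ are at most $B$ and $|x_i-x_{i-1}|\le B\sqrt h$ for $i\ge2$. On the region $t\ge s$, $|x|\le B$, the derivatives of $\ell$ are bounded by $\poly(d,\rho,B,1/s)$. If $e^{-2t_1}\le1/2$, then also
\[
 \ell(t_1,x_1)\le d\,e^{-2t_1}+2e^{-t_1}\rho B .
\]
Since $B$ depends on $L$ only logarithmically, we can choose $t_1-s$ logarithmic and $h$ inverse polynomial so that $r_i^X\le e$ for every $i$. Steps are then short with $b=\lceil6L/\xi\rceil$, with probability at least $1-\xi$. \qed

\end{document}
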